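# Deterministic Rounding for the Total Dominating Set Problem: Tight Bounds in Terms of the Maximum Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Wang compute a fractional total dominating set with ratio $k(1+\Delta^{1/k})\Delta^{1/k}$ in $O(k^2)$ communication rounds, where $\Delta$ is the maximum degree, and propose to round it at random. We ask how long it takes to find an integral solution with the same ratio without randomness. We answer this in the LOCAL model, for large $\Delta$ and running times of the form $f(\Delta)+O(\log^* n)$. For $3\le k\le\ln\Delta$, the optimal $f$ is $\Theta(k^2\log\Delta)$. More generally, for every ratio $\alpha$ with $2\ln\Delta\le\alpha\le\Delta/\ln\Delta$, it is $\Theta\big(\log(\Delta/\alpha)\log^2\Delta/\log^2(\alpha/\ln\Delta)\big)$. The lower bound holds on regular bipartite graphs, where the fractional problem is trivial. Both bounds also hold for ordinary domination. In particular, the term $\log^3\Delta$ in the running time of the best known deterministic $O(\log\Delta)$-approximation is optimal among algorithms of this form.

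**Keywords:** distributed algorithm; total domination; deterministic rounding; lower bound

**MSC:** 05C69; 68W15; 68W25

## 1. Introduction

A *total dominating set* (TDS) of a graph $G=(V,E)$ is a set $T\subseteq V$ that contains a neighbor of every vertex [1]. If only the vertices outside $T$ need a neighbor in $T$, then $T$ is a *dominating set*. In a network, a TDS is a placement of servers in which every server also has a backup next to it.

Wang and Wang [2] gave a deterministic distributed algorithm that solves the linear programming (LP) relaxation of the minimum TDS problem within the factor
$$\alpha_k=k(1+\Delta^{1/k})\Delta^{1/k}$$
in $O(k^2)$ rounds. A server cannot be placed fractionally, and they suggest random rounding as the next step. Since the rest of their method uses no random bits, it is natural to ask: *how many rounds does a deterministic algorithm need to find an integral TDS with ratio $\alpha_k$?*

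We study this question in the LOCAL model, with unique identifiers and no limit on messages or local computation. As usual, we allow an additive $O(\log^* n)$ term for symmetry breaking and determine the dependence on $\Delta$. Let
$$\Lambda(\Delta,\alpha)=\ln\frac{\Delta}{\alpha}\cdot\left(\frac{\ln\Delta}{\ln(\alpha/\ln\Delta)}\right)^2 .$$
For large $\Delta$ and $2\ln\Delta\le\alpha\le\Delta/\ln\Delta$, we give a deterministic $\alpha$-approximation in $O(\Lambda+\log^* n)$ rounds. We also prove that none runs in $o(\Lambda)+O(\log^* n)$ rounds. Table 1 lists the main cases.

**Table 1.** The optimal $f$ for deterministic algorithms with $f(\Delta)+O(\log^* n)$ rounds.

| Ratio | $f(\Delta)$ |
|---|---|
| $K\ln\Delta$, fixed $K\ge2$ | $\Theta(\log^3\Delta)$ |
| $\ln^K\Delta$, fixed $K>1$ | $\Theta(\log^3\Delta/(\log\log\Delta)^2)$ |
| $\alpha_k$, $3\le k\le\ln\Delta$ | $\Theta(k^2\log\Delta)$ |
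| $\Delta^\varepsilon$, fixed $0<\varepsilon<1$ | $\Theta(\log\Delta)$ |

For ratio $O(\log\Delta)$, the best earlier bounds known to us are $\Omega(\log\Delta/\log\log\Delta)$ [3] and $O(\log^3\Delta+\log^* n)$ [4]. Our lower bound closes this gap. For ratio $\Delta^\varepsilon$, we know of no earlier deterministic algorithm with $o(\log^2\Delta)+O(\log^* n)$ rounds. The lower bound uses graphs whose order is at least fourfold exponential in $\Delta$, so it says little when time is measured in $n$ alone.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 gives the algorithm, and Section 5 proves the lower bound. Section 6 lists the remaining questions.

## 2. Related Work

The algorithm of [2] adapts that of Kuhn and Wattenhofer [5] for domination. Kuhn, Moscibroda and Wattenhofer [6] improved the fractional ratio to $\Delta^{1/k}$ in $O(k^2)$ rounds for $k=O(\log\Delta)$. Followed by the random rounding of [5], this gives an integral TDS with expected ratio at most $\alpha_k$ in $O(k^2)$ rounds. See also Dory, Ghaffari and Ilchi [7].

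Ghaffari, Kuhn and Maus [8] identified rounding as the central obstacle for deterministic distributed algorithms. Deurer, Kuhn and Maus [9] obtained a deterministic $O(\log\Delta)$-approximation for domination in $O(\Delta\,\mathrm{polylog}\,\Delta+\mathrm{polylog}\,\Delta\cdot\log^* n)$ rounds. Faour, Ghaffari, Grunau, Kuhn and Rozhoň [4] reduced this to $O(\log^3\Delta+\log^* n)$. Their algorithm solves set cover, and hence total domination. It repeatedly rounds a sum of pairwise terms, at a cost of order $\log^2\Delta$ rounds each time. On classes that exclude a minor, constant ratios need only constantly many rounds [10].

The lower bound of [3] concerns the fractional problem and gives nothing on regular graphs. Lower bounds specific to deterministic approximation were proved for constant time [11] and at the scale $\log^* n$ [12]. Fleming, Hopkins and Yoshida [13] proved an $\Omega(\log n/\log\Delta)$ bound for ratios that are a small power of $\log\Delta$, which is below our range.

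We use several known ideas. The algorithm is a method of conditional expectations. Its offers form Edmonds' greedy vector of a coverage function (see [14]), and its random monotone formulas resemble those of Talagrand [15]. The lower bound follows an algorithm through views of growing radius, as do recent round elimination arguments for matching [16] and coloring [17]. Consistent laws of tree views, and their realization by finite graphs, appear in [18]. Removing identifiers by a Ramsey argument goes back to [19]; we use Erdős' box argument [20] for this purpose.

## 3. Preliminaries

Input graphs are simple and have no isolated vertices. They need not be connected. We write $n=|V|$, $N(v)$ for the open neighborhood of $v$, $\gamma_t(G)$ for the minimum size of a TDS, and $[q]=\{1,\dots,q\}$. The LP relaxation is
$$\textbf{minimize}\ \ |x|=\sum_{u\in V}x_u\qquad\textbf{s.t.}\ \ \sum_{u\in N(w)}x_u\ge1\ \ (w\in V),\qquad x\ge0 .$$
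Its feasible solutions are the *fractional* TDSs. Its optimum $\gamma_t^*$ is at most $\gamma_t$, and summing the constraints gives $n\le\Delta\gamma_t^*$.

In the LOCAL model, vertices have distinct $O(\log n)$-bit identifiers and know $n$ and $\Delta$. In each synchronous round, a vertex may send an arbitrary message along each of its numbered edges. We use two known deterministic algorithms.

**Fact 1** ([21]). For an absolute constant $c_0$, a graph of maximum degree at most $d$ can be properly colored with $c_0d^2$ colors in $O(\log^* n)$ rounds.

**Fact 2** ([6]). For every integer $1\le k=O(\log\Delta)$, a fractional TDS with $|x|\le\Delta^{1/k}\gamma_t^*$ can be computed in $O(k^2)$ rounds. The same holds for fractional domination.

We also use two standard theorems.

- *McDiarmid's inequality* [22]. If changing one of $J$ independent variables changes a function by at most $c$, then the function exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Jc^2))$.
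- *Kakutani's theorem* [23]. A correspondence from a nonempty compact convex subset of $\mathbb R^d$ to itself, with closed graph and nonempty convex values, has a fixed point.

Entropies are in nats, and $h$ is the binary entropy function. The Kullback–Leibler divergence between Bernoulli laws satisfies $D(y\|y')\ge(\sqrt y-\sqrt{y'})^2$. Throughout, $L=\ln\Delta$ and $\lambda=\ln(\alpha/L)$.

## 4. Deterministic Rounding for the TDS Problem

Fix integers $m\ge3$ and $k\ge1$. Let $\beta=m^{1/k}\ln m\le m^2$ and $q=c_0m^{14}$.

Suppose first that the whole network shares $R$ random bits $z$, and that vertex $u$ joins $T$ when $f_u(z)=1$. If every $f_u$ is *monotone*, the shared bits can be removed at a cost of two rounds per bit. The vertices do not have to agree on a value for a bit, because each vertex fixes its own copy. It remains to find good monotone functions of few bits.

Lemma 1 below provides integers $\ell$ and $R$, with $J=\lceil\beta2^\ell\rceil$, and $\ell$-element sets $S_{c,j}\subseteq[R]$ for $c\in[q]$ and $j\in[J]$. Every vertex finds the same such family by exhaustive search. A vertex $u$ of color $c$ puts
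$$p_u=\beta x_u+1/m,\qquad n_u=\min\{J,\lceil p_u2^\ell\rceil\},$$
and defines, for $z\in\{0,1\}^R$,
$$f_u(z)=1\iff z\text{ equals }1\text{ on all of }S_{c,j}\text{ for some }j\le n_u.\tag{1}$$

---

**Algorithm 1** Deterministic rounding

**Input:** $G$, a fractional TDS $x$, and integers $m,k$. **Output:** A TDS $T$.

1. Each vertex $w$ chooses a set $M(w)$ of $\min\{|N(w)|,m^3\}$ neighbors.
2. A vertex that lies in $M(w)$ for more than $m^4$ vertices $w$ is *heavy* and joins $T$. A vertex $w$ is *white* if $M(w)$ contains no heavy vertex.
3. Color $V$ with $[q]$ so that the vertices of $M(w)$ have distinct colors for every white $w$.
4. Each $u$ sends $f_u$ to its neighbors and starts with the empty string $b_u$.
5. For $t=1,\dots,R$, with $z$ uniform in $\{0,1\}^{R-t}$:
   - Each white $w$ sends an *offer* $\pi_{wu}$ to each $u\in M(w)$. It is the probability that $f_v(b_v0z)=0$ for all $v\in M(w)$ and that $u$ has the smallest identifier among the $v\in M(w)$ with $f_v(b_v1z)=1$.
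   - Each $u$ computes $\pi_u=\sum_w\pi_{wu}$ and its *cost* $c_u=\mathbb E[f_u(b_u1z)-f_u(b_u0z)]$.
   - Each $u$ appends $1$ to $b_u$ if $\pi_u>c_u$, and $0$ otherwise. It sends this bit to its neighbors.
6. Each $u$ with $f_u(b_u)=1$ joins $T$.
7. Each vertex with no neighbor in $T$ adds one of its neighbors to $T$.

---

The probabilities in line 5 are computed exactly, and nothing is sampled. As an example of one iteration, let three white vertices have $M(w)=\{u,v\}$, where $u$ has the smaller identifier. Let $R=1$ and $f_u(z)=f_v(z)=z_1$. Both costs are $1$, while $\pi_u=3$ and $\pi_v=0$. So $u$ appends $1$, $v$ appends $0$, and $u$ alone covers all three vertices.

We now prove two lemmas. The first constructs the sets $S_{c,j}$.

**Lemma 1.** *There are integers $\ell\ge\log_2m$ and $R=O(k^2\log m)$, and $\ell$-element sets $S_{c,j}\subseteq[R]$, with the following property. Whenever $n_1,\dots,n_q\in\{0,\dots,J\}$ have sum at least $J$, a uniformly random $Z\subseteq[R]$ contains none of the sets $S_{c,j}$ with $j\le n_c$ with probability at most $3/m$.*

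**Proof of Lemma 1.** Let $\ell=\lceil C\ln m\rceil$ for a large absolute constant $C$. Put
$$\eta=\frac{\ln m}{4k\ell}\le\frac14,\qquad R=\lceil2\ell/\eta^2\rceil=O(k^2\log m).$$
Choose the sets $S_{c,j}$ independently and uniformly. It suffices to treat vectors $(n_c)$ with sum exactly $J$. Fix one, and let $F$ be the probability in the statement. It is a function of $J$ independent sets.

By Hoeffding's inequality, $|Z|<(1-\eta)R/2$ with probability at most $e^{-\eta^2R/2}\le1/m$. Fix any other $Z$. Since $\ell\le\eta R/2$, a random $\ell$-element set lies in $Z$ with probability at least
$$\left(\frac{|Z|-\ell}{R}\right)^{\ell}\ge2^{-\ell}(1-2\eta)^\ell\ge2^{-\ell}e^{-4\eta\ell}=2^{-\ell}m^{-1/k}.$$
So none of the $J$ sets lies in $Z$ with probability at most $\exp(-\beta m^{-1/k})=1/m$. Hence $\mathbb EF\le2/m$.

Replacing one set changes $F$ by at most $2^{-\ell}$, and $J\le m^22^\ell$. McDiarmid's inequality gives $\Pr(F>3/m)\le\exp(-2^\ell/m^4)$. There are at most $(J+1)^q$ vectors, and $2^\ell/m^4>q\ln(J+1)$ when $C$ is large. A union bound finishes the proof. $\square$

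To analyze the loop, we define a potential. After iteration $t$, let
$$P_t=\sum_{u\in V}\Pr\big(f_u(b_uz)=1\big)+\sum_{w\text{ white}}\Pr\big(f_u(b_uz)=0\text{ for all }u\in M(w)\big),$$
where one uniform string $z\in\{0,1\}^{R-t}$ is used for all vertices.

**Lemma 2.** *For $1\le t\le R$, we have $P_t\le P_{t-1}$.*

**Proof of Lemma 2.** Let $P(U)$ be the value that $P_t$ would take if exactly the vertices of $U$ appended $1$ in iteration $t$. We claim that
$$P(U)\le P(\emptyset)+\sum_{u\in U}(c_u-\pi_u),\tag{2}$$
with equality for $U=V$.

Passing from $\emptyset$ to $U$ increases the first sum in the potential by exactly $\sum_{u\in U}c_u$. For the second sum, fix a white $w$ and a string $z$. There are three cases.

- Some $v\in M(w)$ has $f_v(b_v0z)=1$. By monotonicity, $w$ is covered for every $U$. The string $z$ contributes to no offer of $w$.
- No $v\in M(w)$ has $f_v(b_v1z)=1$. Then $w$ is uncovered for every $U$, and again $z$ contributes to no offer of $w$.
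- Otherwise, $z$ contributes to exactly one offer $\pi_{wu}$. The vertex $w$ is uncovered for $U=\emptyset$ and covered whenever $u\in U$.

Averaging over $z$ and summing over $w$ proves the claim. By (2) and the rule in line 5,
$$P_t\le P(\emptyset)+\sum_u\min\{0,c_u-\pi_u\}\le P(\emptyset)+\frac12\sum_u(c_u-\pi_u)=\frac{P(\emptyset)+P(V)}2=P_{t-1}.\qquad\square$$

The two lemmas give a rounding theorem that does not involve $\Delta$.

**Theorem 1.** *For every fractional TDS $x$ and all integers $m\ge3$ and $k\ge1$, Algorithm 1 runs in $O(k^2\log m+\log^* n)$ LOCAL rounds and outputs a TDS with*
$$|T|\le m^{1/k}\ln m\cdot|x|+6n/m.$$

**Proof of Theorem 1.** Line 7 makes $T$ a TDS.

For line 3, join two vertices if they lie in the same $M(w)$ for some white $w$. This graph has maximum degree at most $m^7$, and each of its rounds can be simulated in two rounds of $G$. So Fact 1 applies. Each iteration of line 5 takes two rounds, which gives the running time.

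Every $w$ satisfies $\sum_{u\in M(w)}p_u\ge\beta$. If $M(w)=N(w)$, this follows from the feasibility of $x$. Otherwise it follows from $|M(w)|/m=m^2\ge\beta$. Hence $\sum_{u\in M(w)}n_u\ge J$.

For white $w$, the colors in $M(w)$ are distinct, so Lemma 1 bounds the term of $w$ in $P_0$ by $3/m$. By (1), $\Pr(f_u=1)\le n_u2^{-\ell}\le\beta x_u+2/m$. Lemma 2 now gives
$$P_R\le P_0\le\beta|x|+5n/m.$$
Lines 6 and 7 add at most $P_R$ vertices. There are at most $nm^3/m^4=n/m$ heavy vertices. $\square$

**Theorem 2.** *Let $\Delta$ be sufficiently large and $2\ln\Delta\le\alpha\le\Delta/2$. A TDS of size at most $\alpha\gamma_t^*$ can be computed deterministically in $O(\Lambda(\Delta,\alpha)+\log^* n)$ LOCAL rounds.*

**Proof of Theorem 2.** We have $\ln2\le\lambda\le L$. Take $k=\lceil4L/\lambda\rceil=O(L)$ and $m=\lceil24\Delta/\alpha\rceil\le\Delta$. Apply Algorithm 1 to the solution given by Fact 2. Since $n\le\Delta\gamma_t^*$,
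$$\frac{|T|}{\gamma_t^*}\le\Delta^{2/k}L+\frac{6\Delta}m\le\alpha e^{-\lambda/2}+\frac\alpha4\le\left(\frac1{\sqrt2}+\frac14\right)\alpha<\alpha .$$
Finally, $k^2\log m=O(\Lambda)$. $\square$

The same proofs work for ordinary domination, with closed neighborhoods. The term $6\Delta/m$ becomes $6(\Delta+1)/m$, and the slack in the last inequality absorbs the difference.

## 5. Lower Bound for the TDS Problem

The hard graphs are $\Delta$-regular and bipartite. We call their two sides *servers* and *clients*. We reveal the identifiers layer by layer and follow the conditional probability that a server is selected. At every layer, we make these probabilities rise and fall together for the servers of each client. The clients of a server are extended independently, so each of them has little influence on it. If the algorithm is fast, it then either selects many servers or leaves many clients without one.

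Fix $\Delta\ge2$, a number of rounds $r\ge0$ and a real $s\in[1,2]$. In this section,
$$\kappa=\frac{s^2}{2s-1},\qquad\tau=\frac1\Delta,\qquad B=8\Delta^3,\qquad q=B^{r+2}\Delta^{2r+5}.$$
Note that $1\le\kappa\le1+(s-1)^2$. For $y,y'\in[0,1]^\Delta$, define
$$\Phi(y)=\prod_i(1-y_i^s),\qquad\Psi(y)=\max_i\sqrt{y_i},\qquad d(y,y')^2=\sum_i\left(\sqrt{y_i}-\sqrt{y_i'}\right)^2 .$$
We first prove two properties of these functions.

**Lemma 3.** *We have $|\Phi(y)-\Phi(y')|\le4d(y,y')$ and $|\Psi(y)-\Psi(y')|\le d(y,y')$.*

**Proof of Lemma 3.** In the coordinates $\sqrt{y_i}$, the squared norm of the gradient of $\Phi$ is
$$4s^2\sum_iy_i^{2s-1}\prod_{j\ne i}(1-y_j^s)^2\le16\sum_iy_i^s\prod_{j\ne i}(1-y_j^s)\le16.$$
Indeed, the last sum is the probability that exactly one of $\Delta$ independent events occurs. The bound for $\Psi$ is immediate. $\square$

**Lemma 4.** *Let $K_1,\dots,K_\Delta$ be laws on a finite set $\Omega$, let $\xi:\Omega\to[0,1]$, and let $y_i$ be the mean of $\xi$ under $K_i$. There is a coupling $(b_1,\dots,b_\Delta)$ of these laws with the following properties, where $X=(\xi(b_i))_i$.*

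*(a) Its law is pointwise at least $B^{-1}K_1\otimes\dots\otimes K_\Delta$.*

*(b) For $i\ne j$, the law of $(b_i,b_j)$ is pointwise at most $B\,K_i\otimes K_j$.*

*(c) $\mathbb E\,\Phi(X)^2\ge\Phi(y)^2/\kappa-\tau^2$ and $\mathbb E\,\Psi(X)\le2\Psi(y)+\tau$.*

**Proof of Lemma 4.** Choose step functions $Q_i:(0,1]\to\Omega$ that send the uniform law to $K_i$ and make $Z_i=\xi\circ Q_i$ nonincreasing. Put $Z=(Z_i)_i$ and $F_i(u)=\int_0^uZ_i$. Then $uZ_i(u)\le F_i(u)\le y_i$. Thus $\Psi(Z(u))\le\Psi(y)/\sqrt u$, and
$$\int_0^1\Psi(Z(u))\,du\le2\Psi(y).\tag{3}$$

The probability density $\omega(u)=su^{s-1}$ satisfies $\int_0^1\omega^2=\kappa$ and
$$\int_0^1\omega Z_i^s\le\int_0^1sF_i^{s-1}F_i'=y_i^s .$$
The functions $1-Z_i^s$ are nonnegative and nondecreasing. Chebyshev's integral inequality therefore gives
$$\int_0^1\omega\,\Phi(Z)\ge\prod_i\int_0^1\omega\,(1-Z_i^s)\ge\Phi(y).$$
By the Cauchy–Schwarz inequality,
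$$\int_0^1\Phi(Z(u))^2\,du\ge\Phi(y)^2/\kappa.\tag{4}$$

We now blur this coupling. Split $(0,1]$ into $B$ equal intervals, and let $U$ be uniform. With probability $1-1/B$, draw $U_1,\dots,U_\Delta$ independently and uniformly from the interval containing $U$. Otherwise draw them independently and uniformly from $(0,1]$. Put $b_i=Q_i(U_i)$.

Each $U_i$ is uniform, their joint density is at least $1/B$, and each pair has density at most $B$. This proves (a) and (b). The oscillations of $Z_i$ on the intervals sum to at most $1$, so
$$\mathbb E\|X-Z(U)\|_1\le2\Delta/B=\tau^2/4.$$
The function $\Phi^2$ is $4$-Lipschitz for $\|\cdot\|_1$, and $|\Psi(y)-\Psi(y')|\le\|y-y'\|_1^{1/2}$. Hence (3) and (4) give (c). $\square$

Next, we describe what a vertex sees. Take the rooted infinite $\Delta$-regular tree, with its edges properly colored by $[\Delta]$. A *$t$-view* labels its ball of radius $t$ with elements of $[q]$. The view is *proper* if its labels are distinct. Let $\mathcal V_t$ be the set of $t$-views, where $\mathcal V_{-1}$ contains only the empty view. In a labeled $\Delta$-regular multigraph with such an edge coloring, each vertex has a $t$-view, obtained by following the edge colors.

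For $a\in\mathcal V_t$, let $a^-$ be its restriction to radius $t-1$. Let $a^i$ be the $(t-1)$-view of the root's neighbor along color $i$. A view $b\in\mathcal V_t$ *fits $a$ at $i$* if $b^-=a^i$ and $b^i=a^-$. This relation is symmetric. The extensions of $a$ to a $(t+1)$-view correspond exactly to the tuples $(b_1,\dots,b_\Delta)$ in which each $b_i$ fits $a$ at $i$.

For an $(r+1)$-view $A$, write $A_t$ for its restriction to radius $t$, and put $A_t^i=(A_{t+1})^i$. If $A$ has law $\mu$, let $\mu_t$ be the law of $A_t$. For $a\in\mathcal V_t$, let $\mu[a,i]$ be $\mu_t$ conditioned on fitting $a$ at $i$.

Two laws $\mu,\nu$ on views of the same radius are *consistent* if, for every $i$, the law of $(a^-,a^i)$ under $\mu$ equals the law of $(a^i,a^-)$ under $\nu$. We use $\mu$ for servers and $\nu$ for clients.

Fix a selection rule $g:\mathcal V_r\to\{0,1\}$. Given $\mu$, define
$$\xi_t(b)=\mathbb E_\mu[\,g(A_r)\mid A_t=b\,]\qquad(0\le t\le r).$$
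We want to couple the servers of a client according to $\xi_t$. However, $\xi_t$ itself depends on the couplings. A fixed point resolves this circularity.

**Lemma 5.** *There are consistent laws $\mu,\nu$ on $\mathcal V_{r+1}$, with full support and uniform root labels, such that the following hold for all $0\le t\le r$ and $a\in\mathcal V_t$.*

*(S) Under $\mu$, given $A_t=a$, the views $A_t^1,\dots,A_t^\Delta$ are independent, with laws $\nu[a,i]$.*

*(C) Under $\nu$, given $A_t=a$, these views have laws $\mu[a,i]$, and their joint law satisfies Lemma 4(b) and (c) with $\xi=\xi_t$.*

**Proof of Lemma 5.** Let $\Gamma$ specify, for every $t\le r$ and $a\in\mathcal V_t$, a law $\Gamma_{t,a}$ on the extensions of $a$, with all probabilities at least a number $\delta_t>0$. Define $\nu$ by drawing a uniform root label and extending it with $\Gamma$. Define $\mu$ by drawing a uniform root label and extending it as in (S). Both laws have full support. Hence they, their conditional laws and the functions $\xi_t$ depend continuously on $\Gamma$.

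We choose the numbers $\delta_t$ in increasing order of $t$. The law $\mu_t$ depends only on the levels of $\Gamma$ below $t$. By compactness, its probabilities have a lower bound $\sigma_t>0$ once $\delta_0,\dots,\delta_{t-1}$ are fixed. Put $\delta_t=\sigma_t^\Delta/B$. The uniform law on extensions is admissible, because $\sigma_t\le1/|\mathcal V_t|$. So the admissible $\Gamma$ form a nonempty compact convex set.

Associate with $\Gamma$ the set of all admissible $\Gamma'$ in which each $\Gamma'_{t,a}$ couples the laws $\mu[a,i]$ and satisfies Lemma 4(b) and (c) for $\xi_t$. Here $\mu$ and $\xi_t$ are computed from $\Gamma$. This set is nonempty by Lemma 4, where part (a) gives the lower bound $\delta_t$. It is defined by linear equations and weak linear inequalities in $\Gamma'$ whose coefficients are continuous in $\Gamma$. Thus the correspondence has convex values and closed graph. Kakutani's theorem gives a fixed point, at which (S) and (C) hold.

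We prove by induction that $\mu_t$ and $\nu_t$ are consistent. The case $t=0$ is trivial. If $a,b\in\mathcal V_t$ fit at $i$, then
$$\Pr_\mu(A_t=a,\,A_t^i=b)=\frac{\mu_t(a)\,\nu_t(b)}{\nu_t\{c:c^i=a^-,\ c^-=a^i\}},$$
$$\Pr_\nu(A_t=b,\,A_t^i=a)=\frac{\nu_t(b)\,\mu_t(a)}{\mu_t\{c:c^-=a^-,\ c^i=a^i\}} .$$
The denominators agree by the induction hypothesis. If $a,b$ do not fit at $i$, both probabilities vanish. $\square$

In Lemmas 6–8, $\mu$ and $\nu$ are the laws given by Lemma 5.

**Lemma 6.** *Under either law, the view is proper with probability at least $1-\tau$.*

**Proof of Lemma 6.** Under both laws, the extensions satisfy the pairwise bound of Lemma 4(b). We claim that, for every tree vertex $v$ at depth $t$ and every label $c$,
$$\Pr(A(v)=c\mid A_{t-1})\le B^t/q.\tag{5}$$
For $t\le1$, the conditional law is uniform. Let $v$ have depth $t+1\ge2$ and lie in branch $i$. Let $A'$ be a view drawn from the other law. Given $A_t$, the view $A_t^i$ is distributed as $A'_t$ conditioned on the values of $A'_{t-1}$ and $(A'_t)^i$. In $A'_t$, the vertex $v$ has depth $t$ and lies in a branch $j\ne i$. By the pairwise bound, conditioning on $(A'_t)^i$ multiplies probabilities for $(A'_t)^j$ by at most $B$. This proves (5) by induction.

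Now consider two distinct tree vertices. If their depths differ, apply (5) to the deeper one. If they have equal depth and lie in different branches, apply (5) and the pairwise bound. If they have equal depth and lie in the same branch, move the root into that branch, which consistency permits, and repeat. In all cases their labels agree with probability at most $B^{r+2}/q$. There are at most $\Delta^{2r+4}$ pairs, so the choice of $q$ gives the result. $\square$

Let $p$ be the probability that a server is selected, and $p_0$ the probability that a client has no selected server:
$$p=\Pr_\mu\big(g(A_r)=1\big),\qquad p_0=\Pr_\nu\big(g(A_r^i)=0\text{ for all }i\big).$$

**Lemma 7.** *We have*
$$\kappa^{-(r+1)/2}(1-p^s)^\Delta\le\sqrt{p_0}+(r+1)\tau+4r\sqrt{h(p)},\tag{6}$$
$$1-p_0\le2^{r+1}\left(\sqrt p+\tau+\sqrt{h(p)}\right).\tag{7}$$

**Proof of Lemma 7.** Let $A\sim\nu$ and $A'\sim\mu$, and put $W=g(A'_r)$. For $0\le t\le r$, define random vectors $X_t$ and $Y_t$ by
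$$X_{t,i}=\xi_t(A_t^i),\qquad Y_{t,i}=\mathbb E[X_{t,i}\mid A_t].$$
Then $Y_0=(p,\dots,p)$. The vector $X_r$ lists the decisions of the client's servers. So $\mathbb E\,\Phi(X_r)^2=p_0$ and $\mathbb E\,\Psi(X_r)=1-p_0$.

Write $\|\cdot\|$ for the $L^2$ norm of a random variable. Averaging the inequalities in (C) over $A_t$ gives
$$\|\Phi(X_t)\|\ge\kappa^{-1/2}\|\Phi(Y_t)\|-\tau,\qquad\mathbb E\,\Psi(X_t)\le2\,\mathbb E\,\Psi(Y_t)+\tau.\tag{8}$$

We next compare $Y_{t+1}$ with $X_t$ for $t<r$. On the event that $A_t=a$ and $A_t^i=b$, the definition of $\xi_t$ and property (C) give
$$X_{t,i}=\mathbb E[W\mid A'_t=b],\qquad Y_{t+1,i}=\mathbb E[W\mid A'_t=b,\ A_t'^{\,i}=a].$$
By consistency, $(A_t^i,A_t)$ has the same law as $(A'_t,A_t'^{\,i})$. Hence $\mathbb E\,D(Y_{t+1,i}\|X_{t,i})$ is the conditional mutual information $I(W;A_t'^{\,i}\mid A'_t)$. By (S), the views $A_t'^{\,i}$ are independent given $A'_t$. Therefore
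$$\mathbb E\,d(Y_{t+1},X_t)^2\le\sum_iI(W;A_t'^{\,i}\mid A'_t)\le I(W;A'_{t+1}\mid A'_t)\le h(p).$$
Lemma 3 now yields
$$\|\Phi(Y_{t+1})\|\ge\|\Phi(X_t)\|-4\sqrt{h(p)},\qquad\mathbb E\,\Psi(Y_{t+1})\le\mathbb E\,\Psi(X_t)+\sqrt{h(p)}.\tag{9}$$
Applying (8) and (9) alternately, from $Y_0$ to $X_r$, proves (6) and (7). $\square$

We now pass from laws to finite graphs. Call a server *forced* if its $(r+1)$-view $a$ is proper and $g(a^-)=1$. Call a client *forced* if its $(r+1)$-view $a$ is proper and $g(a^i)=0$ for all $i$. Put $n_1=2\Delta\,(2|\mathcal V_{r+1}|)!$.

**Lemma 8.** *There is a simple $\Delta$-regular bipartite graph $H$, with labels in $[q]$ and a proper $\Delta$-edge-coloring, with the following properties. Its order is at most $n_1$ and is divisible by $2\Delta$. It satisfies $\gamma_t(H)=|V(H)|/\Delta$. At least a fraction $(p+p_0-2\tau)/2$ of its vertices are forced.*

**Proof of Lemma 8.** The consistent pairs of laws on $\mathcal V_{r+1}$ form a polytope. It has $2|\mathcal V_{r+1}|$ nonnegative variables, and its equations have coefficients $0,\pm1$. Consider the probability that a server is forced plus the probability that a client is forced. By Lemma 6, this linear function is at least $p+p_0-2\tau$ at $(\mu,\nu)$. The same therefore holds at some vertex $(\mu',\nu')$ of the polytope. By Cramer's rule, the coordinates of this vertex have a common denominator $n_2\le(2|\mathcal V_{r+1}|)!$.

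Create $n_2\mu'(a)$ servers and $n_2\nu'(a)$ clients of each *type* $a$. Give each of them the root label of its type. For each $i$, consistency provides a perfect matching between servers and clients in which matched types fit at $i$. Give this matching color $i$. By induction on $t\le r+1$, the $t$-view of each vertex in the resulting multigraph is the restriction of its type.

Finally, replace each vertex $v$ by copies $(v,j)$ with $j\in\mathbb Z_\Delta$. Replace an edge of color $i$ from a server $v$ to a client $w$ by the edges $(v,j)(w,j+i)$. The resulting graph $H$ is simple, and views are unchanged. Every vertex has exactly one neighbor with second coordinate $0$. So these vertices form a TDS of size $|V(H)|/\Delta$, which is optimal. $\square$

We can now prove the lower bound. It applies even to algorithms that only output a dominating set.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\Delta\ge C$ and $2\ln\Delta\le\alpha\le\Delta/C$, and let $n\ge2^{2^{2^{2^{\Delta}}}}$ be divisible by $2\Delta$. Suppose that a deterministic $r$-round LOCAL algorithm outputs a dominating set of size at most $\alpha\gamma_t(G)$ on every $\Delta$-regular bipartite graph $G$ with identifiers $1,\dots,n$. Then $r\ge c\,\Lambda(\Delta,\alpha)$.*

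**Proof of Theorem 3.** Take $c$ small and $C$ large, and suppose that $r<c\Lambda$. In particular, $r\le L^3$. Put $\varepsilon=6\alpha/\Delta$. If $\alpha\le\Delta^{1/4}$, take $s=1+2(\lambda+5)/L\le2$. Otherwise take $s=1$.

*Step 1: for every rule $g$, we have $p+p_0>\varepsilon$.* Suppose not. Then $p,p_0,\tau\le\varepsilon\le h(\varepsilon)$, and $h(p)\le h(\varepsilon)$. Inequality (7) gives $2^r\ge1/(12\sqrt{h(\varepsilon)})$. Since $h(\varepsilon)\le\varepsilon\ln(e/\varepsilon)$ and $C$ is large,
$$r\ge\tfrac12\ln(\Delta/\alpha)\ge1.$$
If $\alpha>\Delta^{1/4}$, then $\lambda\ge L/5$, so $\Lambda\le25\ln(\Delta/\alpha)$. This contradicts $r<c\Lambda$.

If $\alpha\le\Delta^{1/4}$, then $\varepsilon\le6\Delta^{-3/4}\le\Delta^{-1/2}$. Hence
$$\Delta\varepsilon^s=6\alpha\,\varepsilon^{s-1}\le6\alpha e^{-\lambda-5}=6e^{-5}L\le L/24,$$
and $(1-p^s)^\Delta\ge\exp(-2\Delta\varepsilon^s)\ge\Delta^{-1/12}$. The right side of (6) is at most $6(r+1)\sqrt{h(\varepsilon)}\le\Delta^{-1/3}$. Thus $\kappa^{(r+1)/2}\ge\Delta^{1/4}$. Since $\ln\kappa\le(s-1)^2$ and $\lambda+5\le9\lambda$,
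$$2r\ge r+1\ge\frac{L^3}{8(\lambda+5)^2}\ge\frac{\Lambda}{648}.$$
This again contradicts $r<c\Lambda$.

*Step 2: every large set of identifiers contains a bad component.* Put $K=2^{|\mathcal V_r|}$ and $M=2qn_1^2K^{n_1^q}$. Take any $qM$ identifiers and split them into pools $I_1,\dots,I_q$ of size $M$.

Each $\iota\in I_1\times\dots\times I_q$ defines a rule $g_\iota$. On a proper $r$-view, replace each label $j$ by the identifier $\iota_j$, number the edges at each vertex by their colors, and take the algorithm's decision. Put $g_\iota=0$ on improper views and wherever the decision is undefined. There are at most $K$ rules, so some rule $g$ is defined by at least a fraction $1/K$ of the tuples $\iota$.

Draw $n_1$ identifiers independently and uniformly from each pool. Applying Jensen's inequality once per coordinate shows that all $n_1^q$ resulting tuples define $g$ with probability at least $K^{-n_1^q}$. Some identifier is drawn twice with probability at most $qn_1^2/M$, which is smaller. So there are sets $I'_j\subseteq I_j$ of size $n_1$ such that every tuple in $I'_1\times\dots\times I'_q$ defines $g$.

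Take the graph $H$ of Lemma 8 for this $g$. Give the vertices with label $j$ distinct identifiers from $I'_j$. The identifiers in a proper view extend to a tuple in $I'_1\times\dots\times I'_q$. Hence, in any input containing $H$ as a union of components, every vertex of $H$ with a proper $r$-view decides according to $g$.

Thus every forced server is selected. A forced client has no selected neighbor, so it must be selected too. By Step 1, the selected fraction of $H$ exceeds $(\varepsilon-2\tau)/2\ge2\alpha/\Delta$.

*Step 3: assembling the graph.* Since $r\le L^3$, the numbers $q$, $|\mathcal V_{r+1}|$, $n_1$ and $M$ are at most one-, two-, three- and fourfold exponential in $O(L^4)$, respectively. Hence $n\ge2qM$.

Repeat Step 2 while at least $qM$ identifiers are unused. The number of identifiers left over is less than $n/2$ and is divisible by $2\Delta$. Put them on copies of $K_{\Delta,\Delta}$. The resulting graph $G$ has $\gamma_t(G)=n/\Delta$. The algorithm selects more than $(n/2)(2\alpha/\Delta)=\alpha\gamma_t(G)$ of its vertices, a contradiction. $\square$

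Finally, we combine the two bounds.

**Theorem 4.** *Let $\Delta$ be sufficiently large and $2\ln\Delta\le\alpha\le\Delta/\ln\Delta$. Among deterministic LOCAL $\alpha$-approximation algorithms for the minimum TDS problem with $f(\Delta)+O(\log^* n)$ rounds, the optimal $f$ is $\Theta(\Lambda(\Delta,\alpha))$. For $\alpha=\alpha_k$ with $3\le k\le\ln\Delta$, it is $\Theta(k^2\log\Delta)$. The same holds for the minimum dominating set problem.*

**Proof of Theorem 4.** The upper bounds follow from Theorem 2 and the remark after it.

An $\alpha$-approximation for either problem is a dominating set of size at most $\alpha\gamma_t$. The smallest $n$ allowed in Theorem 3 has $\log^* n\le\log^*\Delta+O(1)$. Thus $f(\Delta)\ge c\Lambda-O(\log^*\Delta)$. Since $\Lambda\ge\ln(\Delta/\alpha)\ge\ln\ln\Delta$, this is $\Omega(\Lambda)$.

For $\alpha=\alpha_k$, put $u=L/k\in[1,L/3]$. Then $\alpha_k/L=(1+e^u)e^u/u$ lies between $e^u$ and $2e^{2u}$. So $2L\le\alpha_k\le2L\Delta^{2/3}$ and $u\le\lambda\le3u$. Therefore $\Lambda(\Delta,\alpha_k)=\Theta(k^2L)$. $\square$

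## 6. Conclusions

For large $\Delta$ and $3\le k\le\ln\Delta$, the ratio $\alpha_k$ can be reached in $O(k^2)$ rounds by a fractional or a randomized algorithm. A deterministic integral solution takes $\Theta(k^2\log\Delta)$ LOCAL rounds when an additive $O(\log^* n)$ term is allowed. This cost is due to rounding alone, since the constant vector $1/\Delta$ is an optimal fractional solution on our hard graphs.

Three questions remain. Theorem 3 needs $n$ to be fourfold exponential in $\Delta$, and we do not know whether it holds for quasipolynomial $n$. Algorithm 1 uses long messages in its coloring step and exhaustive local computation, so an implementation with short messages and polynomial computation would be useful. Finally, our upper bound in Theorem 2 starts at ratio $2\ln\Delta$, and the exact trade-off for smaller ratios is left open.
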